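# MINIMIZING SUBMODULAR FUNCTIONS OVER HIGHER PARITY FAMILIES

Claude

*Autonomous unpublished manuscript*

The parity families of Goemans and Ramakrishnan are the families that meet no square of sets only in its top or only in its bottom. We replace squares by cubes of dimension $r+1$ and call the resulting families $r$-parity families. We show that a submodular function on $n$ elements can be minimized exactly over an $r$-parity family, given by a membership oracle, in oracle time $2^{O(r^2\sqrt n\log^2 n)}$. For every fixed $r\ge2$ this is optimal up to the logarithmic factors in the exponent, since $2^{\Omega(\sqrt n)}$ function evaluations can be necessary. We also derive a gap theorem for classes of families closed under unions and under preimages by lattice homomorphisms. Such a class either admits an algorithm running in time $2^{O(\sqrt n\log^2 n)}$ or requires $\Omega(2^n/\sqrt n)$ oracle calls.

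## 1. Introduction

A submodular function can be minimized in polynomial time over a lattice family, but an additional constraint often makes the problem intractable. Goemans and Ramakrishnan [3], extending work of Grötschel, Lovász and Schrijver [5], found a local condition that keeps it tractable: whenever two sets are infeasible, their union and intersection are both feasible or both infeasible. The feasible sets then form a *parity family*. Apart from two trivial cases, an optimum is found by forcing one element in and one element out, and ignoring the constraint.

The condition concerns the squares $\{A\cap B,A,B,A\cup B\}$. It says that neither the top nor the bottom of a square can be its only feasible corner. We ask what happens if this is required only of cubes of some higher fixed dimension. The question reaches further than it may seem. As we show, every local condition of this kind either implies such a requirement or allows all upward closed or all downward closed families.

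We determine the oracle complexity of the resulting problem up to logarithmic factors in the exponent. It jumps from polynomial to roughly $2^{\sqrt n}$ in dimension three, and it stays there in every higher fixed dimension. In particular, the theorem of [3] is sharp with respect to the dimension.

The algorithm of [3], and its extensions by Nägele, Sudakov and Zenklusen [8] and by Mizutani [7], enumerate the elements to be forced. We show that this method may need $n^{1-\epsilon}$ forced elements when the dimension is a large constant, so it cannot give our bound. Our algorithm instead predicts, one at a time, implications of the form "if $a$ is in the optimum then so is $b$". The predictions are chosen so that only about $\sqrt n$ of them fail.

Section 2 gives the definitions and results. Section 3 contains examples, a comparison with earlier work, and the proof of the gap theorem. The key lemma is proved in Section 4 and turned into an algorithm in Section 5. The lower bounds are in Section 6.

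## 2. Definitions, Preliminaries and Results

Let $V$ be a set of $n$ elements. A *lattice family* is a family $\mathscr C\subseteq2^V$ closed under union and intersection. A function $f:\mathscr C\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\in\mathscr C$. We write
$$\mathscr C_{AB}=\{S\in\mathscr C: A\subseteq S,\ B\cap S=\emptyset\},$$
and $\mathscr C_{ab}$ when $A=\{a\}$ and $B=\{b\}$. Both $\mathscr C_{AB}$ and $\mathscr C\setminus\mathscr C_{ab}$ are lattice families. We abbreviate $A\cup\{v\}$ to $A+v$.

Let $\mathscr G\subseteq\mathscr C$ and $S\in\mathscr G$. A *lower $d$-cube at $S$* consists of pairwise disjoint nonempty sets $X_1,\dots,X_d\subseteq S$, called *blocks*, such that
$$S\setminus\bigcup_{i\in I}X_i\ \in\ \mathscr C\setminus\mathscr G\qquad\text{for every nonempty }I\subseteq\{1,\dots,d\}.$$
An *upper $d$-cube at $S$* is defined in the same way, with $X_i\subseteq V\setminus S$ and the sets $S\cup\bigcup_{i\in I}X_i$. For $r\ge1$, we call $\mathscr G$ an *$r$-parity family* if there is no lower or upper $(r+1)$-cube at any of its members. The 1-parity families are exactly the parity families of [3].

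As in [3], the family $\mathscr C$ is encoded by a digraph, $\mathscr G$ is given by a membership oracle, and $f$ by a value oracle. Oracle time counts arithmetic operations and oracle calls. We use the fact that a submodular function can be minimized over a lattice family in strongly polynomial oracle time [5, Sections 10.2 and 10.3].

Our main result is the following.

**Theorem 1.** *Let $\mathscr C\subseteq2^V$ be a lattice family, let $\mathscr G\subseteq\mathscr C$ be a nonempty $r$-parity family, and let $f$ be submodular on $\mathscr C$. Given $r$, a set minimizing $f$ over $\mathscr G$ can be found deterministically in oracle time $2^{O(r^2\sqrt n\log^2n)}$.*

The square root cannot be improved, even when $\mathscr G$ is known explicitly.

**Theorem 2.** *Let $r\ge2$, $\ell\ge1$, $n=2(r-1)\ell^2$ and $N=(r-1)\ell=\sqrt{(r-1)n/2}$. There are a lattice family on $n$ elements and an $r$-parity subfamily $\mathscr G$, defined by one linear inequality, over which submodular minimization requires $\Omega(2^N)$ function evaluations in the worst case. This holds also for randomized algorithms with success probability $2/3$. For $r=2$, minimizing a linear function with coefficients given in binary over these families is NP-hard.*

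A *homomorphism* between lattice families is a map preserving unions and intersections. We call a class of pairs $(\mathscr C,\mathscr G)$ *closed* if it has two properties:

- With $(\mathscr C,\mathscr G_1)$ and $(\mathscr C,\mathscr G_2)$, it contains $(\mathscr C,\mathscr G_1\cup\mathscr G_2)$.
- With $(\mathscr C,\mathscr G)$, it contains $(\mathscr C',\varphi^{-1}(\mathscr G))$ for every homomorphism $\varphi:\mathscr C'\to\mathscr C$.

Every class defined by rules like the parity rule is closed; see Section 3.1.

**Corollary 3.** *For every closed class, exactly one of the following holds.*

(i) *For some $r$, all its families are $r$-parity families. Submodular minimization over the class is then possible in oracle time $2^{O(\sqrt n\log^2n)}$.*

(ii) *It contains all nonempty upward closed subfamilies of every $2^V$, or all nonempty downward closed ones. Even linear minimization over the class then requires $\Omega(2^n/\sqrt n)$ oracle calls.*

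## 3. Previous Work and Applications

We start with examples. The first three extend the congruence and antichain examples of [5].

**Lemma 4.** *Let $\mathscr C$ be a lattice family. Then $\mathscr G\subseteq\mathscr C$ is an $r$-parity family in each of the following cases.*

(i) *Membership of $S$ depends only on $\sum_{v\in S}c_v$, where the $c_v$ lie in an abelian group with at most $r+1$ elements.*

(ii) *$\mathscr G=\{S\in\mathscr C:p(S)\ne0\}$, where $p$ is a polynomial of degree at most $r$ in the incidence vector of $S$, with coefficients in an abelian group.*

(iii) *$\mathscr C\setminus\mathscr G$ contains no chain of $r+1$ sets.*

*Moreover, an intersection of $j$ $r$-parity subfamilies of $\mathscr C$ is an $r'$-parity family, where $r'$ depends only on $j$ and $r$.*

**Proof.** Suppose there is an $(r+1)$-cube at $S$. In (i), the pigeonhole principle gives a nonempty collection of blocks of total weight zero, and hence a second corner in $\mathscr G$. In (ii), the alternating sum of $p$ over the corners vanishes, which forces $p(S)=0$. In (iii), the corners other than $S$ include a chain of $r+1$ sets.

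For the last statement we use the finite unions theorem [4]. It gives a $D=D(j,r)$ such that every $j$-coloring of the nonempty subsets of $\{1,\dots,D\}$ has $r+1$ disjoint nonempty sets whose nonempty unions all have the same color. Given a $D$-cube for the intersection, color $I$ by one of the $j$ families that omits the corresponding corner. This yields an $(r+1)$-cube for one of these families. ∎

The closest earlier results give polynomial algorithms for particular classes. Goemans and Ramakrishnan [3] treat $r=1$ with $O(n^2)$ minimizations over lattice families. Nägele, Sudakov and Zenklusen [8] treat a congruence on $|S|$ modulo a prime power $M$ in time $n^{2M+O(1)}$. Mizutani [7] treats complements of $r$-hierarchical lattices in time $n^{2r+O(1)}$. These complements are $r$-parity families, since Lemmas 3.1 and 3.3 of [7] provide at most $r$ elements that meet every block of a given cube.

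For composite moduli, Brakensiek, Gopi and Guruswami [1] obtain time $\exp(n^{o(1)})$ under a conjecture on polynomial representations. Intersections of parity families are the subject of a question in [8]. Theorem 1 applies to both, and to any fixed number of the constraints in Lemma 4, without using their algebraic form. We do not claim that it is best possible for these special families, and Theorem 2 says nothing about them.

We have not found a treatment of exact minimization over general $r$-parity families in the literature. The definition is related to the monotone block sensitivity of Knop, Lovett, McGuire and Yuan [6]. That measure constrains the individual blocks, whereas a cube constrains all their unions.

The algorithms of [3, 7, 8] all rely on small sets $A,B$ such that an optimum minimizes $f$ over $\mathscr C_{AB}$. The next result, proved in Section 6.2, shows that this alone cannot give Theorem 1.

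**Theorem 5.** *For every $\epsilon>0$ there is an $r$ with the following property. For infinitely many $n$, some submodular function $f$ has a unique minimizer $S^*$ over an $r$-parity family $\mathscr G\subseteq\mathscr C$, and $S^*$ minimizes $f$ over $\mathscr C_{AB}$ only if $|A|\ge n^{1-\epsilon}$.*

### 3.1. Classes Defined by Rules

A *rule* is a statement of the form
$$\text{for all }A_1,\dots,A_p\in\mathscr C:\qquad t_1,\dots,t_l\notin\mathscr G\ \Rightarrow\ t_0\notin\mathscr G,$$
where each $t_i$ is built from $A_1,\dots,A_p$ by unions and intersections. Parity families, the triple families of [5], and complements of lattice families are all defined by rules.

A rule that holds for $\mathscr G_1$ and $\mathscr G_2$ holds for their union. Since homomorphisms commute with the expressions $t_i$, it also passes to preimages. Thus Corollary 3 applies to the class defined by any set of rules.

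**Proof of Corollary 3.** If the dimensions of the cubes in the class are bounded, Theorem 1 gives (i). Otherwise we may assume, by symmetry, that there are lower cubes of every dimension.

Given $A\subseteq V$, take a pair $(\mathscr C,\mathscr G)$ in the class with a lower cube $(X_a)_{a\in A}$ at some $S$. The map
$$\varphi(Y)=S\setminus\bigcup_{a\in A\setminus Y}X_a$$
is a homomorphism from $2^V$ to $\mathscr C$, and $\varphi^{-1}(\mathscr G)=\{Y:Y\supseteq A\}$. Taking unions, we obtain every nonempty upward closed family.

Among these is the family consisting of all sets with more than $\lfloor n/2\rfloor$ elements and one unknown set with exactly $\lfloor n/2\rfloor$ elements. Minimizing $|Y|$ means finding that set, which takes $\Omega(2^n/\sqrt n)$ membership queries. ∎

## 4. Proofs

In this section and the next, $\mathscr C$, $\mathscr G$ and $f$ are as in Theorem 1. By adding two elements to $V$, we may assume that an element $s$ lies in every member of $\mathscr C$ and an element $t$ lies in none. We may also assume $r\le\sqrt n$, since otherwise there is time to try all sets.

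We fix a minimizer $S^*$ of $f$ over $\mathscr G$ and normalize $f(S^*)=0$. This is harmless, because adding a constant to $f$ does not affect the algorithm. Our parameters are
$$m=\lceil\sqrt n/r\rceil,\qquad q=2rm+1,\qquad h=\lceil4r\ln(7n^4)\rceil,\qquad k=2r+h.$$
Note that $(1-\frac1{4r})^h\le\frac1{7n^4}$.

Let $\mathscr L\subseteq\mathscr C$ be a nonempty lattice family. Its smallest and largest members are denoted by $\bot(\mathscr L)$ and $\top(\mathscr L)$, and we set $w(\mathscr L)=|\top(\mathscr L)\setminus\bot(\mathscr L)|$. For $P\subseteq\top(\mathscr L)$, let $\langle P\rangle$ be the smallest member of $\mathscr L$ containing $P$. If $P\neq\emptyset$, then $\langle P\rangle=\bigcup_{v\in P}\langle v\rangle$.

**Lemma 6.** *If $\mathscr L$ contains a member of $\mathscr G$, then $\langle P\rangle\in\mathscr G$ for some $P$ with $1\le|P|\le r$.*

**Proof.** Let $Y$ be a minimal member of $\mathscr L\cap\mathscr G$, and let $P$ be a minimal nonempty set with $\langle P\rangle=Y$. Suppose $|P|>r$. For $v\in P$, put $X_v=\{u\in Y:v\in\langle u\rangle\}$, so that $v\in X_v$.

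Each $u\in Y$ lies in $\langle v'\rangle$ for some $v'\in P$. If $u\in X_v$, then $v\in\langle v'\rangle$, and the minimality of $P$ gives $v=v'$. Hence the sets $X_v$ are disjoint.

The set $Y\setminus X_v$ is nonempty and contains $\langle u\rangle$ whenever it contains $u$, so it belongs to $\mathscr L$. Intersections of these sets belong to $\mathscr L$ too, and they are not in $\mathscr G$ by the minimality of $Y$. Thus any $r+1$ of the $X_v$ form a lower cube at $Y$, a contradiction. ∎

For $\lambda\in\mathbb R$, let $\mathscr L[\lambda]$ be obtained from $\mathscr L$ by deleting every $\mathscr L_{ab}$ on which $f$ is everywhere greater than $\lambda$. This is a lattice family, and it contains every $W\in\mathscr L$ with $f(W)\le\lambda$.

**Lemma 7.** *Suppose $f\ge\mu$ on $\mathscr L$.*

(i) *The value of $f-\mu$ on a union or intersection of members of $\mathscr L$ is at most the sum of its values on these members.*

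(ii) *$f(Z)-\mu\le n^2(\lambda-\mu)$ for every $Z\in\mathscr L[\lambda]$.*

**Proof.** Part (i) holds because $f-\mu$ is nonnegative and submodular. For (ii), choose for each $a\in Z$ and $b\notin Z$ a set $W_{ab}\in\mathscr L_{ab}$ with $f(W_{ab})\le\lambda$. Then $Z=\bigcup_{a\in Z}\bigcap_{b\notin Z}W_{ab}$, and (i) applies. ∎

From now on, assume $S^*\in\mathscr L$. A pair $(A,B)$ is *correct* if $A\subseteq S^*$ and $B\cap S^*=\emptyset$. Its *support* is $A\cup B$, and its *size* is $|A|+|B|$. For a correct pair, define
$$\delta^-(A)=-\min\{f(W):W\in\mathscr L,\ A\subseteq W\subseteq S^*\},$$
$$\delta^+(B)=-\min\{f(W):W\in\mathscr L,\ S^*\subseteq W\subseteq V\setminus B\},$$
$$\delta(A,B)=\delta^-(A)+\delta^+(B),\qquad\mathscr K(A,B)=\mathscr L_{AB}[0].$$
These numbers are nonnegative, and $S^*\in\mathscr K(A,B)$. Enlarging the pair can only decrease the numbers and shrink $\mathscr K(A,B)$.

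For $W\in\mathscr L_{AB}$, submodularity gives $f(W)\ge f(W\cap S^*)+f(W\cup S^*)\ge-\delta(A,B)$. Lemma 7(ii) therefore yields
$$f(Z)-f(W)\le n^2\delta(A,B)\qquad\text{for all }Z\in\mathscr K(A,B),\ W\in\mathscr L_{AB}.\tag{1}$$

Complementing all sets preserves our hypotheses and exchanges $\delta^-$ with $\delta^+$. Each statement about $\delta^-$ below thus has a symmetric version for $\delta^+$.

The next lemma decreases $\delta^-$ using an element from a prescribed set $R$.

**Lemma 8.** *Let $A\subseteq S^*$ and $\emptyset\ne R\subseteq S^*$. For $v\in R$, let $F_v$ attain the minimum defining $\delta^-(A+v)$, and put $T=\bigcup_{v\in R}F_v$. Let $\mathscr K\subseteq\mathscr L$ be a lattice family whose members contain $A$, and let $\eta\ge0$ satisfy*
$$f(W\cap Z)\le f(W)+\eta\qquad\text{for all }Z\in\mathscr K\text{ and all }W\in\mathscr L\text{ with }W\subseteq S^*.$$
*If $T\cap Z\in\mathscr G$ for some $Z\in\mathscr K$, then some $v\in R$ satisfies*
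$$\delta^-(A+v)\le\Big(1-\frac1r\Big)\delta^-(A)+\eta.$$

**Proof.** Let $W\in\mathscr L$ with $W\subseteq S^*$. The choice of $F_v$ gives $f(W\cup F_v)\ge f(F_v)$, so $f(W\cap F_v)\le f(W)$. Consequently, each set
$$E=Z\cap\bigcap_{v\in J}F_v\qquad(Z\in\mathscr K,\ \emptyset\ne J\subseteq R)$$
satisfies $f(E)\le-\delta^-(A+v)+\eta$ for every $v\in J$.

The sets $E$ are closed under intersection, so their unions form a lattice family $\mathscr D\subseteq\mathscr L$. The smallest member of $\mathscr D$ containing a given element is one of the sets $E$. Since $\mathscr D$ contains $T\cap Z$ for every $Z\in\mathscr K$, Lemma 6 gives a set $Y\in\mathscr G$ that is a union of at most $r$ sets $E$.

All members of $\mathscr D$ lie between $A$ and $S^*$. As $f(Y)\ge0$, Lemma 7(i) with $\mu=-\delta^-(A)$ gives
$$\delta^-(A)\le f(Y)+\delta^-(A)\le r\max_{v\in R}\big(\delta^-(A)-\delta^-(A+v)+\eta\big).\qquad∎$$

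The hypotheses always hold with $R=S^*$, $\mathscr K=\{S^*\}$ and $\eta=0$. By working on the larger of $\delta^-(A)$ and $\delta^+(B)$, we can thus add one element and multiply $\delta(A,B)$ by at most $1-\frac1{2r}$. Hence every correct pair $(A,B)$ extends, by at most $h$ elements, to a correct pair $(A',B')$ with
$$\delta(A',B')\le\frac{\delta(A,B)}{7n^4}.\tag{2}$$

For other choices of $R$, there may be no $Z$ with $T\cap Z\in\mathscr G$. We show that this can happen only a few times. Call a lattice family $\mathscr K$ with $S^*\in\mathscr K\subseteq\mathscr L$ *blocking in $\mathscr L$* if some $T\in\mathscr L$ satisfies one of the following:

- $T\subseteq S^*$, $\ S^*\setminus T\subseteq\bot(\mathscr K)$, and $T\cap Z\notin\mathscr G$ for all $Z\in\mathscr K$;
- $T\supseteq S^*$, $\ (T\setminus S^*)\cap\top(\mathscr K)=\emptyset$, and $T\cup Z\notin\mathscr G$ for all $Z\in\mathscr K$.

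**Lemma 9.** *In a decreasing sequence of lattice subfamilies of $\mathscr C$ containing $S^*$, at most $2r$ terms are blocking in their predecessors.*

**Proof.** Otherwise, by symmetry, $r+1$ terms $\mathscr K_0\supseteq\dots\supseteq\mathscr K_r$ satisfy the first condition, with sets $T_0,\dots,T_r$. Put $X_i=S^*\setminus T_i$. This set is nonempty, since $T_i=T_i\cap S^*\notin\mathscr G$. For $j>i$ we have $T_j\in\mathscr K_i$, so $X_i\subseteq T_j$. Thus the $X_i$ are disjoint.

Let $I$ be a nonempty set of indices with least element $i$. Then $\bigcap_{j\in I}T_j=T_i\cap Z$, where $Z=S^*\cap\bigcap_{j\in I\setminus\{i\}}T_j\in\mathscr K_i$. This intersection therefore lies in $\mathscr C\setminus\mathscr G$. Hence the $X_i$ form a lower $(r+1)$-cube at $S^*$, a contradiction. ∎

We now describe the prediction, which depends only on $f$ and $\mathscr L$. Let $\mathscr L_{ab}\ne\emptyset$ and $\epsilon\ge0$.

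- A set $B$ with $|B|\le k$ is an *upper $\epsilon$-witness* for $(a,b)$ if some $Z\in\mathscr L_{ab}$ satisfies $Z\cap B=\emptyset$, $|\top(\mathscr L)\setminus Z|\le m$, and $f(Z)\le f(W)+\epsilon$ for all $W\in\mathscr L$ with $Z\subseteq W\subseteq V\setminus B$.
- A set $A$ with $|A|\le k$ is a *lower $\epsilon$-witness* for $(a,b)$ if some $Z\in\mathscr L_{ab}$ satisfies $A\subseteq Z$, $|Z\setminus\bot(\mathscr L)|\le m$, and $f(Z)\le f(W)+\epsilon$ for all $W\in\mathscr L$ with $A\subseteq W\subseteq Z$.

The *price* of $(a,b)$ is the least $\epsilon$ for which there are $q$ pairwise disjoint upper $\epsilon$-witnesses and also $q$ pairwise disjoint lower $\epsilon$-witnesses. The empty set may be repeated in a pairwise disjoint list. If no such $\epsilon$ exists, the price is $\infty$.

The algorithm takes a pair of maximum price and predicts that $S^*\notin\mathscr L_{ab}$. The key lemma says that a wrong prediction always allows substantial progress.

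**Lemma 10.** *Let $(a,b)$ have maximum price in $\mathscr L$, and suppose $S^*\in\mathscr L_{ab}$. Then some correct pair $(A,B)$ satisfies one of the following.*

(i) *Its size is at most $k$, and $\delta(A,B)=0$.*

(ii) *Its size is at most $2k$, and $w(\mathscr K(A,B))\le w(\mathscr L)-m$.*

(iii) *Its size is at most $(q+1)k$, and $\mathscr K(A,B)$ is blocking in $\mathscr L$.*

**Proof.** Assume that all three alternatives fail. By the failure of (ii), every correct pair of size at most $2k$ satisfies
$$|\bot(\mathscr K(A,B))\setminus\bot(\mathscr L)|\le m,\qquad|\top(\mathscr L)\setminus\top(\mathscr K(A,B))|\le m.\tag{3}$$

Choose correct pairs $(A_1,B_1),\dots,(A_q,B_q)$ of size at most $k$, with pairwise disjoint supports, so as to minimize
$$\gamma=\max_i\delta(A_i,B_i).$$
Such a choice exists because empty pairs are allowed. By the failure of (i), $\gamma>0$. We shall construct a better choice.

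**Claim 10.1.** *Every pair $(v,u)$ with $\mathscr L_{vu}\ne\emptyset$ has price at most $n^2\gamma$.*

**Proof.** It suffices to treat $(a,b)$. The pair $(A_i+a,B_i+b)$ is correct and has size at most $2k$. Let $Z$ be the largest member of $\mathscr K(A_i+a,B_i+b)$. Then $Z\in\mathscr L_{ab}\cap\mathscr K(A_i,B_i)$, and every $W\in\mathscr L$ between $Z$ and $V\setminus B_i$ belongs to $\mathscr L_{A_iB_i}$. By (1) and (3), $B_i$ is an upper $n^2\gamma$-witness for $(a,b)$. In the same way, the smallest member shows that $A_i$ is a lower $n^2\gamma$-witness. ∎

**Claim 10.2.** *If $P\subseteq S^*$, $1\le|P|\le r$ and $\langle P\rangle\in\mathscr G$, then $\delta^-(P)\le3n^4\gamma$.*

**Proof.** Put $Y=\langle P\rangle$ and $N_i=\bot(\mathscr K(A_i\cup P,B_i))$. Then $A_i\cup P\subseteq N_i\subseteq S^*$. By (3), and by (1) with $W=S^*$,
$$|N_i\setminus\bot(\mathscr L)|\le m,\qquad f(N_i)\le n^2\gamma.$$

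Fix $u\in S^*\setminus Y$, and consider any $v\in P$. Since $Y\in\mathscr L_{vu}$, Claim 10.1 provides disjoint upper $n^2\gamma$-witnesses $B'_1,\dots,B'_q$ for $(v,u)$. Let $Z_1,\dots,Z_q\in\mathscr L_{vu}$ be the associated sets. Say that $j$ *suits* $i$ if
$$A_i\subseteq Z_j\qquad\text{and}\qquad N_i\cap B'_j=\emptyset.$$

For fixed $j$, the first condition fails for at most $m$ values of $i$, because the $A_i$ are disjoint subsets of $\top(\mathscr L)$. For fixed $i$, the second fails for at most $m$ values of $j$, because the $B'_j$ are disjoint and avoid $\bot(\mathscr L)$. If $x$ values of $i$ are suited by no $j$, counting failures of the first condition gives $x(q-m)\le qm$. Hence $x\le2m$.

Since $q>2rm$, there is a single index $i$ that has a suitable $j$ for every $v\in P$. For each $v$, put $Q_v=N_i\cap Z_j$ with the corresponding set $Z_j$. Then $A_i+v\subseteq Q_v\subseteq S^*$ and $u\notin Q_v$. As $N_i\cup Z_j$ avoids $B'_j$,
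$$f(Q_v)\le f(N_i)+f(Z_j)-f(N_i\cup Z_j)\le2n^2\gamma.$$

The set $Q=\bigcup_{v\in P}Q_v$ belongs to $\mathscr L$ and contains $Y$ but not $u$. We have $f\ge-\gamma$ on the members of $\mathscr L$ between $A_i$ and $S^*$. Lemma 7(i) therefore gives
$$f(Q)+\gamma\le r(2n^2+1)\gamma\le3n^3\gamma.$$
For every $W\in\mathscr L$ with $W\subseteq S^*$, it follows that
$$f(W\cap Q)\le f(W)+f(Q)-f(W\cup Q)\le f(W)+3n^3\gamma.$$

Now start from a set attaining the minimum that defines $\delta^-(P)$. Intersect it successively with the sets $Q$ constructed for all $u\in S^*\setminus Y$. The result is $Y$, so $0\le f(Y)\le-\delta^-(P)+3n^4\gamma$. ∎

**Claim 10.3.** *For every $U\subseteq V\setminus\{s,t\}$ with $|U|\le(q-1)k$, there is a correct pair $(A,B)$ of size at most $k$ whose support avoids $U$ and for which $\delta(A,B)<\gamma$.*

**Proof.** Put $R=S^*\setminus U$, which contains $s$. We first find a pair with $\delta(A,B)\le6n^4\gamma$.

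Every member of $\mathscr K(U\cap S^*,\emptyset)$ contains $S^*\setminus\langle R\rangle$. This family is not blocking, so some member of $\mathscr L\cap\mathscr G$ is contained in $\langle R\rangle$. Apply Lemma 6 to the members of $\mathscr L$ contained in $\langle R\rangle$. We obtain $P\subseteq\langle R\rangle$ with $1\le|P|\le r$ and $\langle P\rangle\in\mathscr G$.

Since $\langle R\rangle=\bigcup_{v\in R}\langle v\rangle$, there is $A\subseteq R$ with $|A|\le r$ and $P\subseteq\langle A\rangle$. By Claim 10.2, $\delta^-(A)\le\delta^-(P)\le3n^4\gamma$. Together with the symmetric argument, this gives a correct pair of size at most $2r$ that avoids $U$ and has $\delta(A,B)\le6n^4\gamma$.

Next, let $(A,B)$ be any correct pair of size less than $k$, and write $\delta=\delta(A,B)$. We show that adding one element outside $U$ multiplies $\delta$ by at most $1-\frac1{4r}$. By symmetry, assume $\delta^-(A)\ge\delta/2$. Take $(A',B')$ as in (2), and put
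$$\mathscr K=\mathscr K\big(A'\cup(U\cap S^*),\,B'\big).$$
The defining pair has size at most $(q+1)k$, so $\mathscr K$ is not blocking.

If $Z\in\mathscr K$ and $W\in\mathscr L$ with $W\subseteq S^*$, then $Z\in\mathscr K(A',B')$ and $W\cup Z\in\mathscr L_{A'B'}$. By (1) and (2),
$$f(W\cap Z)-f(W)\le f(Z)-f(W\cup Z)\le\frac{\delta}{7n^2}\le\frac\delta{4r}.$$
The set $T$ of Lemma 8 contains $R$, so $S^*\setminus T\subseteq U\cap S^*\subseteq\bot(\mathscr K)$. Since $\mathscr K$ is not blocking, $T\cap Z\in\mathscr G$ for some $Z\in\mathscr K$. Lemma 8 with $\eta=\delta/(4r)$ now gives $v\in R$ with
$$\delta^-(A+v)\le\delta^-(A)-\frac\delta{2r}+\frac\delta{4r},$$
which is the required decrease.

Performing this step $h$ times on the first pair gives a pair of size at most $2r+h=k$ with $\delta(A,B)\le\frac67\gamma<\gamma$. ∎

Deleting $s$ and $t$ from a correct pair does not change $\delta$. We may therefore apply Claim 10.3 $q$ times, each time taking for $U$ the union of the supports already found. The resulting pairs contradict the minimality of $\gamma$, and the lemma is proved. ∎

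## 5. Algorithmic Implications

The algorithm explores a deep search tree in which every path takes a default branch at all but a few nodes. This way of bounding a tree is familiar from subexponential learning algorithms; see Bshouty [2].

The nodes are nonempty lattice families, each encoded by a digraph, and the root is $\mathscr C$. Three kinds of steps lead from a node $\mathscr L$ to its children.

- The *default step* leads to $\mathscr L\setminus\mathscr L_{ab}$, for one chosen pair $(a,b)$ of maximum price.
- A *short step* leads to any $\mathscr L_{AB}[\lambda]$ with $|A|+|B|\le2k$.
- A *long step* leads to any $\mathscr L_{AB}[\lambda]$ with $|A|+|B|\le(q+1)k$.

Here $\lambda$ ranges over the minima of $f$ on the nonempty families $(\mathscr L_{AB})_{uv}$, with $u,v\in V$. These values, at most $n^2$ in number, produce every nonempty family of the form $\mathscr L_{AB}[\lambda]$. In particular, they produce $\mathscr K(A,B)$ without knowledge of the optimal value.

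We explore all paths with at most $n/m+1$ short steps and at most $2r$ long steps. At each node, we test all sets $\langle P\rangle$ with $|P|\le r$ for membership in $\mathscr G$. We output the best member found.

**Proof of Theorem 1.** After a default step for $(a,b)$, no descendant has a member containing $a$ but not $b$. Hence every path has at most $n^2$ default steps.

To prove correctness, we follow a path whose nodes all contain $S^*$. If the default step keeps $S^*$, we take it. Otherwise we move to the family $\mathscr K(A,B)$ given by Lemma 10. We use a short step in cases (i) and (ii) and a long step in case (iii), and we stop after case (i).

Case (ii) occurs at most $n/m$ times, because $w$ never increases along a path. Case (iii) occurs at most $2r$ times, by Lemma 9. The path therefore stays in the explored tree and ends with case (i). By (1) with $W=S^*$, every member of its last node has value at most $f(S^*)$. By Lemma 6, one of the sets tested at that node belongs to $\mathscr G$, and this set is optimal.

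For the running time, note that
$$n/m\le r\sqrt n,\qquad q=O(\sqrt n),\qquad k=O(r\log n).$$
A node has $n^{O(k)}$ short steps and $n^{O(qk)}$ long steps. A path has length $O(n^2)$ and is determined by the positions and choices of its short and long steps. The number of nodes is thus
$$n^{O(kn/m+rqk)}=2^{O(r^2\sqrt n\log^2n)}.$$

Each child is constructed with $O(n^2)$ minimizations over lattice families. To compute the prices, we enumerate the $n^{O(k+m)}$ choices of a pair $(a,b)$, a possible witness, and its set $Z$. For each choice, one minimization over a lattice family gives the least admissible $\epsilon$. We then examine the $n^{O(qk)}$ lists of $q$ witnesses. The work per node is therefore within the same bound. ∎

## 6. Lower Bounds

The conventions and parameters of Section 4 are not used in this section.

### 6.1. The Number of Evaluations

We encode pairs of binary choices by extra elements, much as monomials are encoded by variables in the reductions of [1]. A lexicographic inequality then excludes cubes. The last step, hiding the optimum by lowering a single function value, is a standard oracle argument.

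**Proof of Theorem 2.** Split the indices $1,\dots,N$ into $r-1$ groups of size $\ell$. Let $H$ be the graph with two vertices $x_j^0,x_j^1$ of each index $j$, in which two vertices are adjacent when their indices are distinct and in the same group. Let $V$ consist of the vertices and edges of $H$, so that $|V|=2(r-1)\ell^2=n$. Let $\mathscr C$ be the lattice family of subgraphs of $H$, that is, of sets containing both ends of each of their edges.

For $S\in\mathscr C$ and each index $j$, define two numbers:

- $p_j$ is the number of vertices of index $j$ in $S$, minus one.
- $d_j$ is the number of vertices in $S$ with a larger index in the group of $j$, minus the number of edges in $S$ whose smaller index is $j$.

If $p_j=0$, then $d_j$ counts the edges of $H$ missing from $S$ between its vertex of index $j$ and its vertices of larger index. In particular, $d_j\ge0$ in that case.

The entries of $(p_1,d_1,\dots,p_N,d_N)$ are affine functions of the incidence vector of $S$, with absolute value at most $2N$ on $\mathscr C$. Read them as the digits of an integer $g(S)$ in base $2N+1$, most significant first. The sign of $g(S)$ is that of the first nonzero entry. Put
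$$\mathscr G=\{S\in\mathscr C:g(S)\ge0\}.$$
The zeros of $g$ are the $2^N$ subgraphs $S_z$ induced by $\{x_1^{z_1},\dots,x_N^{z_N}\}$, for $z\in\{0,1\}^N$. They all have the same cardinality.

We check that $\mathscr G$ is an $r$-parity family. Let $S\in\mathscr G$. Let $j$ be the first index with $(p_j,d_j)\ne(0,0)$, or $j=N+1$ if there is none. If $j\le N$, then $S$ has two vertices $u,v$ of one of the following kinds:

- both have index $j$;
- $u$ has index $j$, $v$ has a larger index, and $uv$ is an edge of $H$ missing from $S$.

Let $W$ consist of the vertices of $S$ with index less than $j$, together with $u,v$ if $j\le N$.

Consider any $S'\in\mathscr C$ containing $W$. It has a vertex of each index less than $j$, so the first nonzero entry among its first $2(j-1)$ entries, if there is one, is positive. Looking at index $j$, we see that $S'\in\mathscr G$ unless $u,v$ are of the second kind and $uv\in S'$. Thus every block of an upper cube at $S$ contains $uv$, and there is no upper 2-cube.

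For the same reason, every block of a lower cube at $S$ contains a vertex of $W$. Choose one from each block. No two chosen vertices are joined by an edge of $S$, since that edge would lie in both blocks. But any two vertices of $W$ in the same group, other than the pair $u,v$, are joined in $S$. So each group has at most one chosen vertex, except that the group of $j$ may have two. There are therefore at most $r$ blocks.

Now put $f(S)=(n^2+1)g(S)-|S|^2$. For incomparable sets $X,Y$, the submodular inequality holds with slack $2|X\setminus Y||Y\setminus X|\ge2$. The function $f_z$ obtained by lowering $f(S_z)$ by one is therefore submodular, and $S_z$ is its unique minimizer over $\mathscr G$. An evaluation of $f_z$ reveals only whether the queried set is $S_z$. For uniformly random $z$, an algorithm making $x$ evaluations thus succeeds with probability at most $(x+1)/2^N$.

Finally, let $r=2$ and let $D$ be a graph on $\{1,\dots,N\}$. Let $c(S)$ count the edges $x_i^\alpha x_j^\beta$ in $S$ for which $ij$ is an edge of $D$ and $\alpha\ne\beta$. The function $(n+1)g-c$ is linear up to a constant, and its coefficients have $O(N\log N)$ bits. Its minimizers over $\mathscr G$ are the sets $S_z$ for which $z$ is a maximum cut of $D$. This proves NP-hardness. ∎

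These families have no upper 2-cubes. Hardness therefore appears even if one half of the parity condition is kept intact and only the other half is raised by one dimension.

### 6.2. The Number of Forced Elements

**Proof of Theorem 5.** Fix an integer $k>2/\epsilon$, and put $d=5k+1$ and $c=2d-1$. Let $p$ be a large integer, $n=cp^k$, $V=\{1,\dots,n\}$ and $\mathscr C=2^V$. For each $a=0,\dots,k-1$, cut $V$ into consecutive *intervals* of length $cp^a$. There are at most $n$ intervals in all.

A *task* is a pair $(I,i)$, where $I$ is an interval, $i\in V$, and $0<\min I-i<2p|I|$. To each task we assign a partition of $I$ into parts of size $c$. A set *serves* the task if it contains $d$ elements of one part. It *serves $i$* if it serves some task $(I,i)$. This depends only on its elements larger than $i$.

Choose the partitions independently and uniformly at random. For large $p$, a fixed subset of $I$ of size at most $|I|/p$ serves a given task $(I,i)$ with probability at most $n2^cp^{-d}\le n^{-4}$. The probability that some such subset of some interval $I$, of size $x\ge1$, serves $x$ tasks on $I$ is at most
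$$n\sum_{x\ge1}n^x\,n^x\,n^{-4x}<1.$$
Fix partitions for which this does not happen. A subset of $I$ of size $x>|I|/p$ serves at most $2p|I|\le2p^2x$ tasks on $I$. Summing over the intervals, we conclude that
$$\text{every }A\subseteq V\text{ serves at most }2kp^2|A|\text{ elements.}\tag{4}$$

For $S\ne V$, let $i(S)$ be the least element missing from $S$. Let $\mathscr G$ consist of $V$ and all sets $S$ that serve $i(S)$. Every block of an upper cube at $S$ contains $i(S)$, so there is no upper 2-cube.

Consider a lower cube at $S$. Put $j=i(S)$, or $j=n+1$ if $S=V$. If $S\ne V$, fix $d$ elements of $S$ that together serve $j$, and discard the at most $d$ blocks meeting them. For each remaining block $X$, the element $i=i(S\setminus X)$ is less than $j$ and lies in $X$. Fewer than $2c$ blocks have $j-i<2c$.

Any other block satisfies $2cp^a\le j-i<2cp^{a+1}$ for some $a\in\{0,\dots,k-1\}$. Let $I$ be the last interval of length $cp^a$ contained in $\{1,\dots,j-1\}$. Then $I\subseteq S$ and $\min I>j-2cp^a\ge i$, so $(I,i)$ is a task. Since $S\setminus X$ does not serve it, $X$ contains at least $d$ of the $2d-1$ elements of each part. Thus $X$ contains more than half of $I$, and there is at most one such block for each $a$. It follows that $\mathscr G$ is an $r$-parity family with $r=d+2c+k$.

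To define the objective, let $\mathscr T_i$ be the family of sets that neither contain nor serve $i$. Using brackets for indicators, put
$$f_i(S)=[i\notin S]-2\sum_{T\in\mathscr T_i}[S\subseteq T],\qquad f=\sum_{i=1}^n(2^n+1)^{n-i}f_i.$$
Each function $-[S\subseteq T]$ is submodular, and hence so is $f$. We have $|f_i|\le2^n$, and $f_i(S)=0$ when $i\in S$. When $i\notin S$, the value $f_i(S)$ is $1$ if $S$ serves $i$ and is negative otherwise.

Thus $f(V)=0$, $f$ is positive on the rest of $\mathscr G$, and $f$ is negative outside $\mathscr G$. The unique minimizer over $\mathscr G$ is $S^*=V$. (To make $S^*$ a proper subset of the ground set, add an element belonging to no member of $\mathscr C$.)

Suppose $S^*$ minimizes $f$ over $\mathscr C_{AB}$. For each $i\in\{1,\dots,n\}\setminus A$, the set $A\cup\{1,\dots,i-1\}$ then has nonnegative value, so it serves $i$. Hence $A$ itself serves $i$. By (4), $n-|A|\le2kp^2|A|$. Therefore $|A|=\Omega(n^{1-2/k})$, which exceeds $n^{1-\epsilon}$ for large $p$. ∎
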